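# Optimal Private Sketches for Gaussian Mixture Modeling

Claude

*Autonomous unpublished manuscript*

**Abstract** A private sketch summarizes a dataset by one noisy sum of features, from which a model is learned afterwards. For Gaussian mixtures, the usual choice is random Fourier features. We ask whether this is the right choice, and how many records the best possible private sketch needs. Consider mixtures of $k\ge3$ Gaussians in dimension $d$, with identity covariance and bounded means, to be learned to a fixed accuracy. Under approximate differential privacy the answer is $d^{\lceil(4k-2)/3\rceil/2+o(1)}$. The lower bound holds for every feature map, sketch size and noise distribution. It is attained, with a polynomial-time decoder, by random *chirps*, which are Fourier features with an added quadratic phase. Ordinary Fourier features need at least of the order of $d^{k-1/2}$ records whatever their frequencies, about the power $3/2$ of the optimum. For the Gaussian mechanism we determine the optimal sample size up to a constant factor, and its exponent as a function of the sketch size. We also find the exact exponent for the Laplace mechanism.

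## 1 Introduction

Compressive learning replaces a dataset by the sum of a feature map over its records, and fits a model to this sum [9, 13]. Chatalic, Schellekens, Houssiau, de Montjoye, Jacques and Gribonval [4] made the sum differentially private with Laplace or Gaussian noise, and computed how much noise Fourier and quadratic features require. Their analysis raises a design question. The features are fixed before any record is seen, and the sketch is released only once. Which features make the best use of this single release?

We answer the question for Gaussian mixture modeling, one of the three tasks of [4]. With $k$ components in dimension $d$, a general private algorithm needs only $O(d)$ records, and so does a noiseless sketch (see Section 2). A sketch with Gaussian noise, whose standard deviation is $\rho$ times the sensitivity, needs

$$n\asymp\min_{0\le j\le k-1}\Big(d^{\,j}+\rho\,d^{(2k-1-j)/2}\Big)\tag{1}$$

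records when its features are chosen optimally.

The formula has a simple reading. Identifying the mixture takes moments of order up to $2k-1$ along the span of the means, which the designer of the sketch does not know. Each order in an unknown direction costs a factor $\sqrt d$ against the privacy noise. Fourier features pay this factor $2k-1$ times, which is the term $j=0$. The squared norm $|x|^2$ involves no direction, and supplies two orders for one factor $\sqrt d$. However, it fluctuates by $\sqrt d$ between records, so using it $j$ times takes $d^j$ records. We show that no sketch improves on the best compromise between these two costs.

**Summary of contributions**

- We prove **lower bounds for arbitrary features**, including subsampled ones, and for arbitrary additive noise (Theorem 1).
- We show that **Fourier sketches are polynomially suboptimal**, for all frequencies and also after dithered quantization (Theorem 2).
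- We introduce **chirp sketches**, which obey the same sensitivity bounds as Fourier sketches and match the lower bounds (Theorem 3).
- We deduce the **optimal sample sizes** for both standard mechanisms (Corollaries 1 and 2).

**Related Work** Gribonval et al. [9] give guarantees for non-private Fourier sketches of mixtures with known covariance. They need either a separation of order $\sqrt{d\log k}$ or, at separation $\sqrt{\log k}$, a sketch size exponential in $d$. The utility analysis of [4] rests on a noise-to-signal ratio. Work on private kernel sums [17, 14] and query release [16] bounds the error of prescribed queries. For univariate mixtures under local privacy, Afzali et al. [1] prove a lower bound quadratic in the number of components. We know of no earlier determination of the sample size needed by private sketches of mixtures.

Our proofs use several existing ideas. Hiding moment-matched distributions along a random direction is due to Diakonikolas et al. [6]. Changing one record at a time, and bounding its effect by an operator norm, is the method of Cheu and Ullman [5] for pan-privacy. On our instances that argument alone gives $d^{k/2}$. The sharp exponent comes from splitting the signal into a part hidden by the privacy noise and a part hidden by the other records.

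The value of the radius $|x|$, and its description through spherical harmonics, appear in the work of Joshi et al. [12] on single-index models, and are related to partial traces in tensor PCA [10]. The power $2/3$ in our Laplace bound has a counterpart in pan-private uniformity testing [2]. Our decoder follows the pattern of projecting and then matching moments [7], and its first step uses the small-ball method [15].

**Paper outline and reading guide** Section 2 gives the definitions. Sections 3 and 4 contain the lower bounds. Section 5, which can be read independently of them, analyzes chirps. Section 6 combines the results.

## 2 Private Sketches of Gaussian Mixtures

Fix $k\ge3$ and $R>0$, put $t=2k-1$, and fix an accuracy $0<\alpha<R/t$. The constants $c,C$, and those hidden in $\lesssim$ and $O(\cdot)$, depend only on $k,R,\alpha$ unless a subscript says otherwise. The dimension $d$ is sufficiently large, and $0<\varepsilon<1$.

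Let $\gamma=\mathcal N(0,I_d)$. Let $\mathcal M_d$ be the set of probability measures with at most $k$ atoms in the ball of radius $R$ of $\mathbb R^d$, equipped with the Wasserstein distance $W_1$.

**Definition 1** (Noisy sketch)**.** *A sketch of size $m$ is a random vector*
$$Y=\sum_{i=1}^n\Phi(x_i,b_i)+\xi\in\mathbb R^m,$$
*where the hidden seeds $b_i$ are i.i.d., and the records, the seeds and the noise $\xi$ are independent. The map $\Phi$ and the laws of $b_i$ and $\xi$ may depend on $n$, on $d$ and on a public random variable $\Omega$.*

*The sketch is $(\varepsilon,\delta)$-private if, for every value of $\Omega$ and every number of records fed to it, replacing one record gives a sketch $Y'$ with $\mathbb P[Y\in S]\le e^\varepsilon\mathbb P[Y'\in S]+\delta$ for all measurable $S$.*

The seeds cover the subsampling masks of [4], and $\Omega$ covers frequencies and dithering. Complex entries count as two real ones.

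**Definition 2** (Learning task)**.** *A sketch learns from $n$ records if some decoder, given $(\Omega,Y)$, returns $\hat\mu$ with $W_1(\hat\mu,\mu)\le\alpha$ with probability at least $2/3$, whenever the records are i.i.d. from $\mu*\gamma$ with $\mu\in\mathcal M_d$.*

**Definition 3** (Standard mechanisms)**.** *Let $\Delta_p=\sup\|\Phi(x,b)\|_p$. A Gaussian sketch with ratio $\rho\ge1$ has i.i.d. $\mathcal N(0,\sigma^2)$ noise with $\sigma=\rho\Delta_2$. A Laplace sketch has i.i.d. Laplace noise of scale $\sigma=2\Delta_1/\varepsilon$.*

A Laplace sketch is $(\varepsilon,0)$-private. A Gaussian sketch is $(\varepsilon,\delta)$-private when $\rho>2\sqrt{2\log(1.25/\delta)}/\varepsilon$ [8].

**Each constraint alone is cheap** Private hypothesis selection [3] over a net of size $e^{O(d)}$ learns $\mu*\gamma$ in total variation from $O(d/\varepsilon)$ records. This controls $W_1$ uniformly in $d$ by compactness, since the means of two mixtures span at most $2k$ dimensions. A noiseless sketch can write $(1,x)$ into a random one of $n$ slots. It then retains a constant fraction of the records, and $O(d)$ records again suffice.

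## 3 Lower Bounds for Arbitrary Features

In Sections 3 and 4, inner products and norms of functions of $x$ are taken with respect to $\gamma$.

### 3.1 Two Mixtures on a Hidden Line

Consider the signed measure on $[-R,R]$
$$\nu=2^{1-t}\sum_{i=0}^t(-1)^i\binom ti\,\delta_{R(2i-t)/t}=\nu_+-\nu_- .$$
It is a finite difference of order $t$, so its moments $\nu_l=\int r^l\,d\nu(r)$ vanish for $l<t$. Also $|\nu_l|\le2R^l$.

The measures $\nu_\pm$ are probability measures with $k$ atoms each. Their means are equal, and the reflection $r\mapsto-r$ exchanges the two measures, so both means are zero.

For a unit vector $v$, let $\mu_v^\pm$ be the image of $\nu_\pm$ under $r\mapsto rv$. Then $W_1(\mu_v^+,\mu_v^-)\ge2R/t>2\alpha$. By Jensen's inequality,
$$\frac{d(\mu_v^\pm*\gamma)}{d\gamma}(x)=\int e^{r\langle v,x\rangle-r^2/2}\,d\nu_\pm(r)\ \ge\ \pi_0:=e^{-R^2/2}.\tag{2}$$
Let $D_v$ be the difference of these two densities. From now on $v$ is uniform on the sphere.

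**Lemma 1.** *Let $0\le j\le k-1$ and $s=t-j$. There is a decomposition $D_v=D_v^{\rm lo}+D_v^{\rm hi}$ into functions of $\gamma$-mean zero such that $\mathbf E_v\|D^{\rm hi}_v\|_2^2\lesssim1$ and:*

1. *$\mathbf E_v\|D_v^{\rm lo}\|_2^2\lesssim d^{-j-1}$, and $D_v^{\rm lo}=0$ if $j=k-1$;*
2. *$\mathbf E_v\langle F,D_v^{\rm hi}\rangle^2\le C_p\,d^{-s}\|F\|_p^2$ for all $F\in L^2(\gamma)$ and $1<p\le2$.*

*Proof.* Let $S$ map $F\in L^2(\gamma)$ to the function $v\mapsto\langle F,D_v\rangle$ on the sphere. The operator $SS^*$ has kernel
$$\langle D_v,D_{v'}\rangle=\iint e^{rr'\langle v,v'\rangle}\,d\nu(r)\,d\nu(r').$$
By the Funk–Hecke formula for the exponential kernel, it acts on spherical harmonics of degree $l$ as multiplication by
$$\lambda_l=\sum_{a\ge0}\frac{\nu_{l+2a}^2}{2^aa!\,\prod_{i=0}^{l+a-1}(d+2i)}\ \le\sum_{a:\ l+2a\ge t}\frac{4R^{2a}}{2^aa!}\Big(\frac{R^2}d\Big)^{l+a}.\tag{3}$$

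Expand $v\mapsto D_v$ in spherical harmonics. Let $D_v^{\rm lo}$ collect the degrees $l\le t-2j-2$, of which there are none if $j=k-1$, and let $D_v^{\rm hi}$ collect the others. Both have mean zero, and $\mathbf E_v\|D_v^{\rm hi}\|_2^2\le\mathbf E_v\|D_v\|_2^2\le4e^{R^2}$.

For the low degrees, $l+2a\ge t$ forces $a\ge j+1$. The harmonics of degree $l$ have dimension at most $d^l$, so
$$\mathbf E_v\|D_v^{\rm lo}\|_2^2\le\sum_{l\le t-2j-2}d^l\lambda_l\lesssim d^{-j-1}.$$

For the high degrees, adding $l\ge t-2j-1$ to $l+2a\ge t$ gives $l+a\ge s-\frac12$, hence $l+a\ge s$. Thus $\lambda_l\lesssim d^{-s}$ uniformly over these $l$, which is the second claim for $p=2$.

For $p<2$, put $\varrho=\sqrt{p-1}$ and let $O_\varrho$ be the Ornstein–Uhlenbeck operator. Then $D_v=O_\varrho\widetilde D_v$, where $\widetilde D_v$ is built from $\nu$ dilated by $1/\varrho$. Hence $\langle F,D_v^{\rm hi}\rangle=\langle O_\varrho F,\widetilde D_v^{\rm hi}\rangle$. Apply the case $p=2$ with radius $R/\varrho$, and then Nelson's inequality $\|O_\varrho F\|_2\le\|F\|_{1+\varrho^2}$ [11]. □

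### 3.2 Reduction to a Single Record

Fix $\Omega$. Let $Q_x^N$ be the law of the sketch of $x$ together with $N-1$ independent records drawn from $\gamma$. For $F$ of mean zero, define the seminorm
$$[F]_N=\Big\|\int Q_x^N\,F(x)\,d\gamma(x)\Big\|,$$
where $\|\cdot\|$ is the total mass of the absolute value of a signed measure. Adding a record is a convolution, so $[F]_N$ is nonincreasing in $N$.

If $Y$ is the sketch of i.i.d. records $x_1,\dots,x_N\sim\gamma$, exchangeability gives
$$[F]_N=\mathbf E\big|\mathbf E[F(x_1)\mid Y]\big|=\mathbf E\Big|\mathbf E\Big[\frac1N\sum_iF(x_i)\,\Big|\,Y\Big]\Big|\le\frac{\|F\|_2}{\sqrt N}.\tag{4}$$

In the next lemma $N$ is random, with $N-1$ binomial of parameters $(n-1,\pi_0)$. In particular $\mathbf E[1/N]\le1/(\pi_0n)$.

**Lemma 2.** *If a sketch learns from $n$ records, then $n\,\mathbf E_{\Omega,v,N}[D_v]_N\ge2/3$. Moreover, there is $j\in\{0,\dots,k-1\}$ such that $n\gtrsim d^j$ and*
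$$n\,\mathbf E_{\Omega,v,N}[D_v^{\rm hi}]_N\ge1/3.\tag{5}$$

*Proof.* For each $v$, the decoder distinguishes $\mu_v^+$ from $\mu_v^-$ with error at most $1/3$ under either hypothesis. The two laws of $Y$ therefore differ by at least $2/3$ in norm, on average over $\Omega$.

Pass from one hypothesis to the other by changing the law of one record at a time. By (2), each of the other $n-1$ records can be generated by tossing a coin and, with probability $\pi_0$, drawing it from $\gamma$. Condition on these coins, and let $N-1$ be the number of such records. The change in the law of $Y$ is then $\int Q_x^ND_v(x)\,d\gamma(x)$ convolved with a probability measure. Each of the $n$ steps thus has norm at most $\mathbf E_N[D_v]_N$, which proves the first claim.

By (4) and Lemma 1, there is $C_0\ge1$ such that $n\,\mathbf E[D_v^{\rm lo}]_N\le C_0\sqrt{n/d^{j+1}}$ for every $j$. Take the largest $j\le k-1$ with $d^j\le9C_0^2n$. Either this bound is at most $1/3$, or $j=k-1$ and $D_v^{\rm lo}=0$. The triangle inequality gives (5). □

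### 3.3 The Effect of the Noise

**Theorem 1.** *There is $c>0$ with the following property. If a sketch learns from $n$ records, then there is $j\in\{0,\dots,k-1\}$ such that $n\gtrsim d^j$ and, with $s=t-j$:*

- *(a) if the sketch is $(\varepsilon,c/n)$-private, then $n\gtrsim d^{s/2}/\varepsilon$;*
- *(b) if it is a Gaussian sketch with ratio $\rho$, then $n\gtrsim\rho\,d^{s/2}$;*
- *(c) if it is a Laplace sketch, then $n\ge c_\eta\,d^{2s/3-\eta}$ for every $\eta>0$;*
- *(d) if it is an $(\varepsilon,c/n)$-private Gaussian or Laplace sketch, then $nm\log(2n)\gtrsim d^s$.*

*Proof.* Take $j$ from Lemma 2. We bound $\mathbf E_v[D_v^{\rm hi}]_N$ for fixed $\Omega$ and $N$, and insert the result in (5).

(a) Put $\delta=c/n$ and $\bar Q=\int Q_x^N\,d\gamma(x)$. Let $f_x$ be the density of the absolutely continuous part of $Q_x^N$ with respect to $\bar Q$, and let $q_x$ be $f_x$ clipped to $[e^{-\varepsilon},e^\varepsilon]$.

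By averaging, the privacy inequalities hold in both directions between $Q_x^N$ and $\bar Q$. Hence $\|Q_x^N-q_x\bar Q\|\le2\delta$ for every $x$, and
$$[F]_N\le2\delta\|F\|_1+\int\big|\langle q_\cdot(y)-1,F\rangle\big|\,d\bar Q(y).$$
Lemma 1 and the Cauchy–Schwarz inequality give
$$\mathbf E_v[D_v^{\rm hi}]_N\lesssim\delta+d^{-s/2}\Big(\iint(q_x(y)-1)^2\,d\bar Q(y)\,d\gamma(x)\Big)^{1/2}.\tag{6}$$
For small $c$, the term $\delta$ contributes at most $1/6$ to (5). The claim follows from $|q_x-1|\le2\varepsilon$.

(b) Let $L_y(x)$ be the density of $Q_x^1$ at $y$ with respect to the law of $\xi$. By Jensen's inequality over the seed, $\mathbf E_\xi(L_\xi(x)-1)^2\le e^{1/\rho^2}-1\le2/\rho^2$. Also
$$[F]_N\le[F]_1=\mathbf E_\xi|\langle L_\xi-1,F\rangle|.\tag{7}$$
Lemma 1 then gives $\mathbf E_v[D_v^{\rm hi}]_N\lesssim d^{-s/2}/\rho$.

(d) Let $Y$ be the sketch of $N$ records from $\gamma$, and put $z_i=(x_i,b_i)$. Each coordinate of $\Phi$ is bounded by $\sigma$, so each coordinate of $Y$ has variance at most $(N+2)\sigma^2$. Each noise coordinate has differential entropy at least $\log\sigma$. Writing $\mathsf h$ for differential entropy, we get for every set $H$ of coordinates
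$$I(z_1,\dots,z_N;Y_H\mid Y_{H^c})\le\mathsf h(Y_H)-\mathsf h(\xi_H)\lesssim|H|\log(2N).\tag{8}$$
Taking all coordinates and using the independence of the records gives $I(x_1;Y)\lesssim m\log(2n)/N$.

Pointwise, $(q_x-1)^2\le2e\,(f_x\log f_x-f_x+1)$. The double integral in (6) is therefore at most $2e\,I(x_1;Y)$. Now (5) gives $1\lesssim n\,d^{-s/2}\sqrt{m\log(2n)/n}$.

The proof of (c) is in Appendix A. □

## 4 Random Fourier Features

**Definition 4** (Fourier sketch)**.** *A Fourier sketch is a Gaussian or Laplace sketch whose complex features are $b^{(i)}\phi(\langle\omega_i,x\rangle+u_i)$. The frequencies $\omega_i$ are arbitrary, and the mask weights $b^{(i)}\ge0$ are given by the seed. Either $\phi(r)=e^{\mathrm ir}$, or $\phi$ is any $2\pi$-periodic function of modulus one and the public dithers $u_i$ are independent and uniform given the frequencies.*

This includes the quantized and subsampled features of [4]. The next result confines all of them to the term $j=0$ of (1).

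**Theorem 2.** *If a Fourier sketch learns from $n$ records, then $n\gtrsim\rho\,d^{\,k-1/2}$, where $\rho=\sigma/\Delta_2$.*

*Proof.* By Lemma 2, it suffices to show $\mathbf E[D_v]_1\lesssim d^{-t/2}/\rho$. Fix the frequencies and, by convexity, the mask. The likelihood ratio in (7) is
$$L(x)=\prod_i\big(1+a_i(\langle\omega_i,x\rangle)\big).$$
Here the $a_i$ are independent centered random periodic functions, the randomness being that of the noise and of any dithers.

We claim that the kernel $K_i(r,r')=\mathbf E[a_i(r)a_i(r')]$ is dominated, in the positive semidefinite order, by a kernel $\sum_{l\in\mathbb Z}c_{il}e^{\mathrm il(r-r')}$ with $c_{il}\ge0$ and $\sum_lc_{il}\lesssim(b^{(i)}/\sigma)^2$.

Since $b^{(i)}\le\sigma$, both noises satisfy $\mathbf E\,a_i(r)^2\lesssim(b^{(i)}/\sigma)^2$. With uniform dithering $K_i$ is stationary, and the claim follows. For $\phi(r)=e^{\mathrm ir}$, differentiating the likelihood ratio gives the same bound on $\mathbf E\,a_i'(r)^2$. The Fourier coefficients of $a_i$ satisfy, for any numbers $y_l$,
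$$\Big|\sum_l\hat a_i(l)y_l\Big|^2\le\sum_l(1+l^2)|\hat a_i(l)|^2\ \sum_l\frac{|y_l|^2}{1+l^2}.$$
By Parseval's identity, the claim holds with $c_{il}=C(b^{(i)}/\sigma)^2/(1+l^2)$.

The covariance of $L$ is $\prod_i(1+K_i)-1$. By the Schur product theorem, it is dominated by $\int e^{\mathrm i\langle\omega,x-x'\rangle}d\Lambda(\omega)$ for a positive measure $\Lambda$ of mass at most $e^{C/\rho^2}-1\lesssim\rho^{-2}$.

The vanishing moments of $\nu$ give $|\hat\nu(r)|\lesssim|r|^t$, and $\mathbf E_v\langle\omega,v\rangle^{2t}\lesssim|\omega|^{2t}d^{-t}$. Therefore
$$\mathbf E\langle L-1,D_v\rangle^2\le\int e^{-|\omega|^2}\,\mathbf E_v|\hat\nu(\langle\omega,v\rangle)|^2\,d\Lambda(\omega)\lesssim\rho^{-2}d^{-t}.\qquad\square$$

## 5 Sketching with Random Chirps

Put $\zeta=d^{-1/2}$ and $\tilde x=(x,|x|^2/2)\in\mathbb R^{d+1}$. Let $w=(g,h)$, where $g\sim\gamma$ and $h$ is independent and uniform on $[-1,1]$. In this section, norms of functions refer to the law of $w$.

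**Definition 5** (Chirp sketch)**.** *The chirp with parameter $w$ is*
$$\varphi_w(x)=e^{\mathrm i\zeta\langle w,\tilde x\rangle}=\exp\Big(\mathrm i\,\frac{\langle g,x\rangle+h|x|^2/2}{\sqrt d}\Big).$$
*The chirp sketch has two blocks, each made of $m'=m/4$ chirps with independent public parameters. Each record tosses a fair coin and contributes to the corresponding block only.*

Chirps are Fourier features of $\tilde x$, and the coin is a mask in the sense of [4]. As for Fourier features, $\Delta_2=\sqrt{m'}$ and $\Delta_1\le\sqrt2\,m'$.

### 5.1 The Moments Carried by Chirps

A Gaussian integral gives $\mathbf E_{x\sim\mu*\gamma}\,\varphi_w(x)=A(w)z_\mu(w)$, where
$$A(w)=(1-\mathrm i\zeta h)^{-d/2}\exp\Big(\frac{-\zeta^2|g|^2}{2(1-\mathrm i\zeta h)}\Big),\qquad z_\mu(w)=\int e^{X_c}\,d\mu(c),\qquad X_c=\frac{\mathrm i\zeta\langle w,\tilde c\rangle}{1-\mathrm i\zeta h}.$$
The factor $A$ is known, and $|A|^{-1}\le e^{1/4+|g|^2/(2d)}$. Hence $\|1/A\|_4\lesssim1$.

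We have $|X_c|\le\zeta|\langle w,\tilde c\rangle|$, and $\langle w,\tilde c\rangle$ is subgaussian uniformly in $d$ and $|c|\le R$. Expand the exponential and the geometric series in powers of $\zeta$. For $q\le t$, this gives a polynomial $z_\mu^{[q]}$ in $w$ of degree at most $q$ with
$$\|z_\mu-z_\mu^{[q]}\|_4\lesssim\zeta^{q+1}.\tag{9}$$
The same bound on $X_c$, together with differentiation in $c$, gives $\|z_\mu\|_4\lesssim1$ and $\|z_\mu-z_{\mu'}\|_4\lesssim W_1(\mu,\mu')$.

Let $U\in\mathbb R^{d\times k}$ have orthonormal columns. Let $\beta\in\mathbb N^k$ and $a\in\mathbb N$ satisfy $1\le r:=|\beta|+a\le t$. Write $\mathrm{He}_\beta$ for the product of monic Hermite polynomials, and $J_a$ for the Legendre polynomial normalized by $\mathbf E[J_a(h)h^a]=a!$. Define
$$T_{\beta,a}(w)=(\mathrm i\zeta)^{-r}(1-\mathrm i\zeta h)^{r-1}\,\mathrm{He}_\beta(U^Tg)\,J_a(h),\qquad M_{\beta,a}=\int(U^Tc)^\beta\Big(\frac{|c|^2}2\Big)^ad\mu(c).$$
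Note that $\|T_{\beta,a}\|_4\lesssim d^{r/2}$.

**Lemma 3.** *Uniformly in $U$, in $\mu\in\mathcal M_d$ and in $x\in\mathbb R^d$,*
$$\mathbf E_w[T_{\beta,a}\,z_\mu]=M_{\beta,a}+O(\zeta),\qquad\Big|\mathbf E_w\Big[T_{\beta,a}\frac{\varphi_w(x)}{A(w)}\Big]\Big|\lesssim d^{a/2}(1+|U^Tx|)^{|\beta|}.$$

*Proof.* Expand $e^{X_c}$ to order $r$. The remainder has $L^2$ norm $O(\zeta^{r+1})$, and so contributes $O(\zeta)$.

For $l<r$, the function $(1-\mathrm i\zeta h)^{r-1}X_c^l$ is a polynomial of degree at most $r-1$. It is thus orthogonal to $\mathrm{He}_\beta(U^Tg)J_a(h)$ and contributes nothing.

In the term $l=r$, dropping the remaining factor $(1-\mathrm i\zeta h)^{-1}$ costs $O(\zeta)$. What is left is
$$\frac1{r!}\,\mathbf E\Big[\mathrm{He}_\beta(U^Tg)J_a(h)\big(\langle g,c\rangle+h|c|^2/2\big)^r\Big]=(U^Tc)^\beta(|c|^2/2)^a.$$
Integrating over $\mu$ proves the first claim.

For the second, let $F=\varphi_w(x)/A(w)$. Gaussian integration by parts gives $\mathbf E_g[\mathrm{He}_\beta(U^Tg)F]=\mathbf E_g[\partial^\beta F]$, the derivatives being taken along the columns of $U$. As a function of $g$, $F$ is the exponential of a quadratic. Along these columns, the quadratic has first derivatives $O(\zeta(|U^Tx|+|U^Tg|))$ and second derivatives $O(\zeta^2)$. Thus
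$$|\partial^\beta F|\lesssim\zeta^{|\beta|}(1+|U^Tx|+|U^Tg|)^{|\beta|}/|A|.$$
Take expectations and multiply by $\zeta^{-r}$. □

The next lemma says that each use of the squared norm saves one degree.

**Lemma 4.** *Let $0\le j\le k-1$. There is $\eta_0>0$ such that two measures in $\mathcal M_k$ are within $\alpha/2$ in $W_1$ whenever their integrals of*
$$y^\beta(|y|^2/2)^a,\qquad a\le j,\quad1\le|\beta|+a\le t-j,\tag{10}$$
*all differ by at most $\eta_0$.*

*Proof.* Since $\mathcal M_k$ is compact, it suffices to show that these integrals separate distinct measures. Let $y_0$ be a point to which two measures give different masses. List the other points of their supports as $y_1,\dots,y_t$, with repetitions if needed.

No three points of the paraboloid $\{(y,|y|^2)\}$ are collinear. So for any two of the listed points, some affine function of $(y,|y|^2)$ vanishes at both and not at $y_0$. Treat $2j$ of the points in pairs in this way. For each of the remaining $t-2j$, take an affine function of $y$ vanishing there and not at $y_0$.

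The product of these $t-j$ functions lies in the span of (10) and the constants. It vanishes on both supports except at $y_0$, so its two integrals differ. □

### 5.2 Learning from the Sketch

**Theorem 3.** *There is $C$ with the following property. Let $0\le j\le k-1$ and $s=t-j$. Give the chirp sketch independent centered noise coordinates of variance at most $2\sigma^2$, and put $\tau^2=1/n+\sigma^2/n^2$. The sketch learns from $n$ records whenever*
$$n\ge Cd^{\,j},\qquad m\ge Cd\log d,\qquad C\tau^2\le\min(d^{-2},\,m\,d^{-s}).\tag{11}$$
*If also $s\ge4$ and $m\ge Cd^{s/2}$, the decoder uses a number of arithmetic operations polynomial in $m$ and $d$. For $j=0$, all of this remains true with $h\equiv0$, that is, with Fourier features.*

*Proof.* Normalize the entries as $y_i=2Y_i/(nA(w_i))$. If $I$ is the set of records assigned to the block of $i$, then
$$y_i=Z(w_i)+\frac{2\xi_i}{nA(w_i)},\qquad Z(w)=\frac2n\sum_{x\in I}\frac{\varphi_w(x)}{A(w)}.$$
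For fixed $w$, $Z(w)$ has mean $z_\mu(w)$ and variance at most $2/(n|A(w)|^2)$. Hence $\mathbf E|y_i-z_\mu(w_i)|^2\lesssim\tau^2$.

**Step 1: a rough fit from the first block.** We use one of two classes $\mathcal F$ of polynomials.

- In general, take $q=t$, and let $\mathcal F$ consist of the $z_{\mu'}^{[q]}$ for $\mu'$ in a $\zeta^{q+1}$-net of $\mathcal M_d$. Then $\log|\mathcal F|\lesssim d\log d$.
- For the efficient decoder, take $q=\lfloor s/2\rfloor$, and let $\mathcal F$ be the space of all polynomials of degree at most $q$. Its dimension is $O(d^{s/2})$.

By (9), each class contains some $f^\circ$ with $\|f^\circ-z_\mu\|_4\lesssim\zeta^{q+1}$. Put $\kappa=\tau+\zeta^{q+1}$. Let $\hat f\in\mathcal F$ be a least-squares fit to the first block, and let $\|\cdot\|_{\rm emp}$ be the root mean square over that block. By Markov's inequality, with probability at least $0.99$,
$$\|\hat f-f^\circ\|_{\rm emp}\le2\|y-f^\circ\|_{\rm emp}\lesssim\kappa.$$

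Every polynomial $P$ of degree at most $t$ in $w$ satisfies $\|P\|_4\lesssim\|P\|_2$. To see this, expand $P$ in Legendre polynomials of $h$ and apply Gaussian hypercontractivity [11] to the coefficients. By the Paley–Zygmund inequality, the event $\{|P|\ge\|P\|_2/2\}$ therefore has probability at least some constant $c_1>0$.

Let $P$ range over the real and imaginary parts of $f-f^\circ$, for $f\in\mathcal F$. These events form a class of VC dimension $O(d\log d)$ in the first case and $O(d^{s/2})$ in the second. By the Vapnik–Chervonenkis theorem, for large $C$ they all have empirical frequency at least $c_1/2$, with probability at least $0.99$. Then $\|f-f^\circ\|_2\lesssim\|f-f^\circ\|_{\rm emp}$ throughout $\mathcal F$, and so
$$\|\hat f-z_\mu\|_4\lesssim\kappa.\tag{12}$$

**Step 2: the span of the means.** Define the symmetric matrix
$$G=-d\,\Re\,\mathbf E_w\big[(1-\mathrm i\zeta h)(gg^T-I_d)\hat f(w)\big].$$
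For a unit vector $u$, we have $u^TGu=\Re\,\mathbf E_w[T_{\beta,0}\hat f]$, where $\beta=(2,0,\dots,0)$ and $T_{\beta,0}$ is built from a matrix with first column $u$. Lemma 3 and (12) give
$$\Big\|G-\int cc^T\,d\mu\Big\|_{\rm op}\lesssim\zeta+d\kappa.$$
From now on, let $U$ consist of the top $k$ eigenvectors of $G$. Since $\int cc^Td\mu$ has rank at most $k$,
$$\int|c-UU^Tc|^2\,d\mu\le2k\,\Big\|G-\int cc^T\,d\mu\Big\|_{\rm op}\lesssim\zeta+d\kappa.\tag{13}$$

**Step 3: the high moments from the second block.** For each $(\beta,a)$ in (10), write $T=T_{\beta,a}$ and use $\hat f$ as a control variate:
$$\widehat M_{\beta,a}=\mathbf E_w[T\hat f]+\frac1{m'}\sum_{i\in\text{block }2}T(w_i)\big(y_i-\hat f(w_i)\big).$$
Let $I$ and $Z$ now refer to the second block, and put $\theta=2|I|/n$. With probability at least $0.99$, $|\theta-1|\le10/\sqrt n$. Condition on the coins and on everything in the first block, and assume this bound and (12). The records, parameters and noise of the second block remain independent, with their original laws.

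Given also the records, $\widehat M_{\beta,a}$ has mean $\mathbf E_w[TZ]$, and its variance is
$$\lesssim\frac1m\,\mathbf E_w\Big[|T|^2\Big(|Z-\hat f|^2+\frac{\sigma^2}{n^2|A|^2}\Big)\Big].$$
Write $Z-\hat f=(Z-\theta z_\mu)+(\theta-1)z_\mu+(z_\mu-\hat f)$. Averaged over the records, the first term has squared modulus at most $4/(n|A|^2)$. Hölder's inequality, (12) and $\|T\|_4\lesssim d^{s/2}$ then bound the averaged variance by $O(d^s\kappa^2/m)$.

The mean $\mathbf E_w[TZ]$ is itself a sum of independent terms, one for each record. By Lemma 3, it has expectation $\theta(M_{\beta,a}+O(\zeta))$ and variance $O(d^a/n)$. Altogether,
$$\mathbf E\big|\widehat M_{\beta,a}-M_{\beta,a}\big|^2\lesssim\zeta^2+\frac{d^{\,j}}n+\frac{d^s\kappa^2}m.\tag{14}$$

**Step 4: moment matching.** For both choices of $\mathcal F$, we have $d\zeta^{q+1}\le\zeta$ and $d^{s-q-1}/m\le\zeta$. By (11), the right sides of (13) and (14) are therefore as small as we wish once $C$ and $d$ are large.

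Let $\bar\mu\in\mathcal M_k$ be the image of $\mu$ under $U^T$. By (13), its moments (10) are within $O(\zeta+d\kappa)$ of the $M_{\beta,a}$. There are $O(1)$ such moments, so with probability at least $0.99$ they are all within $\eta_0/4$ of their estimates.

Search a fixed, sufficiently fine net of $\mathcal M_k$ for the measure whose moments best match the estimates. By Lemma 4, it is within $\alpha/2$ of $\bar\mu$. Output its image under $U$, which by (13) is within $\alpha$ of $\mu$.

With the second class $\mathcal F$, these steps involve only linear least squares, integrals of polynomials of bounded degree, an eigendecomposition and a search of constant size. Finally, if $j=0$, only $a=0$ is used, and every step holds with $h\equiv0$. □

## 6 Optimal Sample Sizes

**Corollary 1** (Gaussian mechanism)**.** *Let $\rho\ge1$, and assume $\rho^2\le d/\log d$ if $k=3$. The least number of records from which some Gaussian sketch with ratio $\rho$ learns is of the order given by (1). Chirp sketches attain it, with a polynomial-time decoder when $k\ge4$. Among Gaussian Fourier sketches, the least number is of order $\rho\,d^{\,k-1/2}$.*

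*Proof.* The lower bounds are Theorem 1(b) and Theorem 2.

If $s\ge4$, take $m=C_1d^{s/2}$ and $n=C_1(d^j+\rho m)$, suitably rounded. Then $\tau^2\le2/m$, and Theorem 3 applies for large $C_1$. This covers Fourier sketches, and it covers every $j$ when $k\ge4$.

The only remaining case is $k=3$ and $j=2$. Take $m=C_1d\log d$ and $n=C_1d^2$. Then $\tau^2\le2/n$, and (11) holds again. □

Now fix $\varepsilon$. Define the *exponent* of a class of sketches as the infimum of the numbers $e$ such that, for all large $d$, some $(\varepsilon,n^{-2})$-private sketch in the class learns from $n\le d^e$ records.

**Corollary 2.** *The exponents are those of Table 1.*

| Class of sketches | Exponent | $k=3$ | $k=4$ | $k=5$ | $k=8$ |
|---|---|---|---|---|---|
| Any features, any noise (or Gaussian noise) | $\frac12\lceil\frac{4k-2}3\rceil$ | 2 | 2.5 | 3 | 5 |
| Any features, Laplace noise | $\min_j\max(j,\frac23s)$ | 2 | 3 | 4 | 6 |
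| Fourier features, Gaussian noise | $k-\frac12$ | 2.5 | 3.5 | 4.5 | 7.5 |
| Any features, Gaussian noise, $m\le d^\chi$ with $\chi>1$ | $\min_j\max(j,\frac s2,s-\chi)$ | 2 | 3 | 4 | 7 |

Table 1: Exact exponents, with $0\le j\le k-1$ and $s=2k-1-j$. The numbers in the last row are the limits as $\chi\downarrow1$, which equal $k-1$. Chirps attain every row that allows arbitrary features.

*Proof.* Estimating even one Gaussian mean needs $n\gtrsim d$, so $n^{-2}\le c/n$. The lower bounds thus follow from Theorems 1 and 2.

In the first row, the lower bound is $e=\min_j\max(j,s/2)$. Here $2e$ is an integer and $3e\ge t$, so $2e\ge\lceil2t/3\rceil$. The choice $j=\lfloor t/3\rfloor$ gives equality. It also has $s\ge4$, so the efficient decoder applies.

When $n$ is polynomial in $d$, privacy holds with $\rho=O_\varepsilon(\sqrt{\log d})$. Corollary 1 then gives the first and third rows.

For the other two rows, let $e$ be the stated exponent, which is at least $2$, and take $n=d^{e+\eta}$ with $\eta>0$. Choose $m\asymp\sqrt n$ for Laplace noise and $m\asymp\min(d^\chi,n/\rho^2)$ for Gaussian noise. In both cases $\tau^2=O_\varepsilon(1/n)$, and (11) holds for large $d$ at the minimizing $j$. □

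## 7 Discussion and Perspectives

**Choice of features** The chirp sketch and its Fourier counterpart $h\equiv0$ obey the same sensitivity bounds. They have essentially the same sketching cost, and noise-to-signal ratios of the same order. Yet for five components, one needs about $d^3$ records and the other about $d^{4.5}$. The noise-to-signal ratio of [4] can guide the tuning of a given feature map, but it does not suffice to compare different maps.

**Scope** Our results are worst-case statements for fixed $k$, $R$ and $\alpha$ as $d$ grows, and we have not tracked the constants. The hard mixtures have collinear means, which are well separated when $R$ is large. Mixtures in general position may be much easier. Some restriction on $\delta$ is necessary in Theorem 1(a): if $\delta\ge Cd/n$, a sketch can store each record in the clear with probability $\delta$, and learn from the stored ones.

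**Open challenges** Under pure privacy with an arbitrary noise distribution, our results only place the exponent between the first two rows of Table 1. For Fourier sketches with Laplace noise, we have the lower bound of Theorem 2 but no matching upper bound. Finally, when $m$ is below $d^{s/2}$, which includes our optimal Laplace sketches, the decoder searches an exponentially large net. We do not know whether the same sample sizes can then be reached in polynomial time.

## References

[1] Afzali, M., Ashtiani, H. & Sabato, S. (2026) Efficient agnostic learning of univariate densities under local differential privacy. arXiv:2610.21033.

[2] Amin, K., Joseph, M. & Mao, J. (2020) Pan-private uniformity testing. in *COLT*.

[3] Bun, M., Kamath, G., Steinke, T. & Wu, Z. S. (2019) Private hypothesis selection. in *NeurIPS*.

[4] Chatalic, A., Schellekens, V., Houssiau, F., de Montjoye, Y.-A., Jacques, L. & Gribonval, R. (2021) Compressive learning with privacy guarantees. *Information and Inference*.

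[5] Cheu, A. & Ullman, J. (2021) The limits of pan privacy and shuffle privacy for learning and estimation. in *STOC*. arXiv:2009.08000.

[6] Diakonikolas, I., Kane, D. M. & Stewart, A. (2017) Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. in *FOCS*. arXiv:1611.03473.

[7] Doss, N., Wu, Y., Yang, P. & Zhou, H. H. (2023) Optimal estimation of high-dimensional Gaussian location mixtures. *Annals of Statistics*.

[8] Dwork, C. & Roth, A. (2014) *The Algorithmic Foundations of Differential Privacy*. Now Publishers.

[9] Gribonval, R., Blanchard, G., Keriven, N. & Traonmilin, Y. (2020) Statistical learning guarantees for compressive clustering and compressive mixture modeling. arXiv:2004.08085.

[10] Hopkins, S. B., Schramm, T., Shi, J. & Steurer, D. (2016) Fast spectral algorithms from sum-of-squares proofs: tensor decomposition and planted sparse vectors. in *STOC*.

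[11] Janson, S. (1997) *Gaussian Hilbert Spaces*, Chapter 5. Cambridge University Press.

[12] Joshi, N., Koubbi, H., Misiakiewicz, T. & Srebro, N. (2025) Learning single-index models via harmonic decomposition. arXiv:2506.09887.

[13] Keriven, N., Bourrier, A., Gribonval, R. & Pérez, P. (2016) Sketching for large-scale learning of mixture models. arXiv:1606.02838.

[14] Mahabadi, S., Silwal, S. & Wagner, T. (2026) Random Fourier features in near-linear time. arXiv:2610.14751.

[15] Mendelson, S. (2015) Learning without concentration. *Journal of the ACM*.

[16] Nikolov, A. (2023) Private query release via the Johnson–Lindenstrauss transform. in *SODA*. arXiv:2208.07410.

[17] Wagner, T., Naamad, Y. & Mishra, N. (2023) Fast private kernel density estimation via locality sensitive quantization. in *ICML*. arXiv:2307.01877.

## A The Lower Bound for Laplace Noise

*Proof of Theorem 1(c).* Rescale so that $\sigma=1$, and hence $\sum_i|\Phi_i(x,b)|\le1/2$. Fix $\Omega$ and $N$. Call a coordinate $i$ *heavy* if $\mathbf E_{x\sim\gamma,\,b}|\Phi_i(x,b)|>n^{-1/2}$, and *light* otherwise. The set $H$ of heavy coordinates has $|H|\le\sqrt n$.

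**Heavy coordinates** Let $Y^M$ be the sketch of $M$ records from $\gamma$. Conditioning on a record and its seed amounts to removing it from the sketch. The chain rule and (8) therefore give
$$\sum_{M=1}^NI(z_1;Y^M_H\mid Y^M_{H^c})=I(z_1,\dots,z_N;Y_H^N\mid Y_{H^c}^N)\lesssim\sqrt n\,\log(2n).$$
Choose $M\le N$ whose term is smallest.

Let $f$ and $f'$ be the posterior densities of $x_1$ with respect to $\gamma$, given $Y^M$ and $Y^M_{H^c}$ respectively. By privacy, both take values in $[1/e,e]$. Hence $(f-f')^2\le2e\,(f\log(f/f')-f+f')$, and
$$\mathbf E\|f-f'\|_2^2\le2e\,I(x_1;Y_H^M\mid Y_{H^c}^M)\lesssim\sqrt n\,\log(2n)/N.\tag{15}$$

For $F$ of mean zero, monotonicity in the number of records gives
$$[F]_N\le[F]_M\le\mathbf E|\langle f-f',F\rangle|+\mathbf E|\langle f',F\rangle|.\tag{16}$$
The last term is the seminorm $[F]_M$ of the sketch restricted to its light coordinates. By (7), it is at most $\mathbf E_\xi|\langle L_\xi-1,F\rangle|$, where $L_\xi$ is the likelihood ratio of that restricted sketch.

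**Light coordinates** Put $a_i=\exp(|\xi_i|-|\xi_i-\Phi_i(x,b)|)-1$. Then $\mathbf E_\xi a_i=0$ and $|a_i|\le2|\Phi_i|\le1$. Expanding the likelihood ratio gives
$$L_\xi-1=\sum_{\emptyset\ne S\subseteq H^c}F_S,\qquad F_S=\mathbf E_b\prod_{i\in S}a_i.$$
The noise coordinates are independent, so the variables $\langle F_S,F\rangle$ are orthogonal in $L^2(\xi)$.

Let $u_S=\mathbf E_{x,b}\prod_{i\in S}2|\Phi_i|$. For $1<p\le2$,
$$\|F_S\|_p^p\le u_S\le2n^{-1/2},\qquad\sum_Su_S\le\mathbf E_{x,b}\prod_i(1+2|\Phi_i|)\le e.$$
Lemma 1 then gives
$$\mathbf E_{v,\xi}\langle L_\xi-1,D_v^{\rm hi}\rangle^2\le C_p\,d^{-s}\sum_Su_S^{2/p}\le C_p'\,d^{-s}\,n^{1/2-1/p}.\tag{17}$$

**Conclusion** Apply (16) to $F=D_v^{\rm hi}$. Bound its first term by Lemma 1 and (15), and its second term by (17). Averaging over $N$ and $\Omega$, and using (5), we obtain
$$1\le C_p''\;n\,d^{-s/2}\Big(n^{-1/4}\sqrt{\log(2n)}+n^{1/4-1/(2p)}\Big).$$
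Taking $p$ close enough to $1$ gives $n\ge c_\eta\,d^{2s/3-\eta}$. □
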